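# From Width to Calls: Bypassing the Softmax Bottleneck in Cross-Entropy-Optimal Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer of width $d$ cannot express every distribution over $V\gg d$ tokens. We show that in uniform-state discrete diffusion the missing information survives in the denoiser's response to the token shown at its own position. A sampler can read it by separating the model input from the sampled state. We assume a fixed output embedding, an unrestricted backbone at the population optimum of cross-entropy, and an arbitrary data law of full support. If the embeddings are in convex position, which is possible at $d=2$, the data law can be sampled to any total-variation accuracy. For Gaussian embeddings, with $d$ and $N$ at least polylogarithmic in $V$, the best worst-case perplexity ratio attainable with $N$ model calls is $1+V/(dN)$, up to polylogarithmic factors in $V$ and for every sequence length. Masked and autoregressive models with the same output layer have worst-case ratio at least $V/(d+1)$ under every decoding algorithm. Changing only the proposals of the standard reverse kernel, as adaptive top-$p$ does, lowers this barrier by at most a factor logarithmic in the noise range.

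## 1 Introduction

Language models usually predict a token by applying a linear map and a softmax to a hidden vector much shorter than the vocabulary. This limits the available conditional distributions, however powerful the preceding layers are (Yang et al., 2018). The usual remedies change the output layer or truncate its unreliable tail (Finlayson et al., 2024). Uniform-state diffusion models (Austin et al., 2021; Sahoo et al., 2025) use the same kind of layer, but a position being predicted already displays a vocabulary token. Can a sampler use that token to recover what the output layer cannot express?

Two observations of Hayakawa (2026) suggest this question. The first is that a population-optimal denoiser can depend on its own token, although the ideal leave-one-out (LOO) prediction does not. In that work the cause is distillation. The second is that the token shown to the model need not be the token held in the sampled state. Such *input context* can produce trajectory laws that adaptive truncation cannot, although that argument does not separate terminal laws.

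We identify a different cause of own-token dependence, the finite width of the head, and show how to exploit it. At the cross-entropy optimum, showing a token makes the head reveal that token's true probability, even when the rest of its prediction is poor. Each call can test one token at many positions, so calls can substitute for width. We obtain three results in the model of Section 2.

**Denoiser (Section 3).** For embeddings in convex position, the own-token response determines the exact LOO law. For well-spread embeddings, a single call estimates the probability of the shown token, with an additive error term that carries a factor $1/V$.

**Sampling (Sections 4.1 and 4.2).** A sequential sampler reaches any total-variation accuracy, already at width two. For Gaussian embeddings of at least polylogarithmic width, a parallel sampler reaches any fixed excess loss per token with $\widetilde O(V/d)$ calls, independently of the sequence length.

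**Limits (Section 4.3).** For every fixed embedding, the worst-case perplexity ratio with $N$ calls is at least $V/((d+1)(N+1))$. For masked and autoregressive models, and for rules that change only the proposal, we prove lower bounds that do not decrease with $N$.

## 2 A Narrow Head with a Separate Visible Input

Let $V\ge3$, and let $q_0$ be a law of full support on $[V]^L$. We write $x^{-i}$ for a sequence without coordinate $i$, $\nu$ for the uniform law on $[V]$, and $\mathbf 1_z$ for the point mass at $z$. Logarithms are natural.

### 2.1 The uniform channel

For a noise fraction $\alpha$, put $\rho=1-\alpha$. The sequence $X_\alpha\sim q_\alpha$ is obtained from $X_0\sim q_0$ by redrawing each coordinate from $\nu$ independently with probability $\alpha$.

Fix a position $i$, a context $x^{-i}$ and an own token $z=x^i$. The LOO law is $h(a)=\mathbb P(X_0^i=a\mid X_\alpha^{-i}=x^{-i})$. By Bayes' rule, the posterior of $X_0^i$ given $X_\alpha=x$ is

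$$p_z=(1-\theta_z)h+\theta_z\mathbf 1_z,\qquad \theta_z=\frac{\rho h(z)}{\rho h(z)+\alpha/V}.\tag{1}$$

For a step from $\alpha_t$ to $\alpha_s<\alpha_t$, put $\beta=1-\rho_t/\rho_s$. The standard reverse kernel with proposal $\pi$ is

$$\mathsf K[\pi](y\mid z)=\Big((1-\beta)\mathbf 1_z(y)+\frac\beta V\Big)\frac{\rho_s\pi(y)+\alpha_s/V}{\rho_t\pi(z)+\alpha_t/V}.\tag{2}$$

### 2.2 The optimal head of width $d$

Fix an embedding matrix $\Phi\in\mathbb R^{d\times V}$ with columns $\phi_a$. A *width-$d$ head* outputs

$$\hat p_z(a)\propto b(a)\exp\langle\phi_a,\psi\rangle,$$

where the hidden vector $\psi$ is an unrestricted function of $(x,\alpha,i)$. The positive base weights $b$ are known and may depend on $(\alpha,z)$.

Constant $b$ gives the usual posterior head. The choice $b=\rho\mathbf 1_z+\alpha\nu$ gives a LOO head trained through Bayes reweighting (Gourevitch et al., 2026). Our results cover both.

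Training minimizes the cross-entropy $\mathbb E[-\log\hat p_z(X_0^i)]$. At each input this is, up to a constant, the convex function

$$\psi\mapsto\log\sum_ab(a)e^{\langle\phi_a,\psi\rangle}-\langle\Phi p_z,\psi\rangle.$$

Since $p_z$ is positive, the minimum is attained. The minimizing law is unique, depends on $q_0$ only through $\Phi p_z$, and satisfies the moment condition

$$\Phi\hat p_z=\Phi p_z.\tag{3}$$

We call it the *optimal head*. Its estimate of the LOO law is

$$\hat h_z(a)\propto\frac{\hat p_z(a)}{\rho\mathbf 1_z(a)+\alpha/V}.$$

Masked and autoregressive heads are defined in the same way, by fitting the conditional law of a hidden token given the revealed tokens. A masked model copies revealed tokens.

### 2.3 Samplers and the perplexity ratio

A *call* submits any visible input $u\in[V]^L$ and any $\alpha\in(0,1]$, and returns the head at all positions. A sampler knows $\Phi$ and $b$, may use randomness and memory, and accesses $q_0$ only through calls. If its output law is $P$, its *perplexity ratio* is

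$$\Gamma(q_0,P)=\exp\{D_{\rm KL}(q_0\,\|\,P)/L\}.$$

This is the perplexity of $P$ on data divided by the best possible perplexity. It differs from generative perplexity under an external evaluator. Let $\Gamma_N(\Phi)$ be the infimum of $\sup_{q_0}\Gamma(q_0,P)$ over samplers making at most $N$ calls to the optimal head.

## 3 What a Narrow Denoiser Reveals about Its Own Token

We use two geometric conditions. The embeddings are in *convex position* if they are distinct vertices of their convex hull. Any $V$ distinct unit vectors qualify, including points on a circle. The *spread constant* is

$$\kappa=\sup\Big\{\|v\|_2/\|v\|_1:\ v\ne0,\ \Phi v=0,\ \textstyle\sum_av(a)=0\Big\},$$

with $\kappa=0$ if there is no such $v$. If $\Phi$ has independent standard Gaussian entries, then with probability at least $0.99$,

$$\kappa^2\le C\log V/d\tag{4}$$

for an absolute constant $C$ (Garnaev & Gluskin, 1984; Vershynin, 2018, Section 9.4). Adding rows to $\Phi$, including learned rows, cannot increase $\kappa$.

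**Theorem 1 (The own-token response determines the LOO law).** *Fix a position, a context and $0<\alpha<1$, and consider the optimal head.*

*(a) Suppose the embeddings are in convex position, and put $m_z=\Phi\hat p_z$. The outputs for any three distinct own tokens determine $\mu=\Phi h$. For every $z$,*

$$h(z)=\frac{\alpha}{V\rho}\cdot\frac{\|m_z-\mu\|_2}{\|\phi_z-m_z\|_2}.\tag{5}$$

*(b) If $\kappa\le1/8$, then for every $z$,*

$$\|\hat h_z-h\|_2\le16\kappa,\qquad|\hat h_z(z)-h(z)|\le8\kappa\Big(h(z)+\frac{\alpha}{V\rho}\Big).\tag{6}$$

**Mechanism.** Showing $z$ moves the posterior mean embedding from $\mu$ toward $\phi_z$. The fraction of the distance covered is $\theta_z$, which encodes $h(z)$. By (3), the narrow head reproduces this movement exactly. The proof is in Appendix B.

**LOO invariance.** Part (a) says that $h\mapsto(\Phi p_z)_z$ is injective on positive laws. Hence, in convex position, if $\hat h_z$ does not depend on $z$, then it equals $h$. Wherever the optimal head is inexact, it must respond to its own token.

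## 4 How Input Context Trades Calls for Width

We first read the response at one position at a time, then at many positions together, and finally bound what any sampler can read. Proofs are in Appendices C and D.

### 4.1 Sequential verification

Let $\bar h$ be the width-$d$ softmax law with constant base weights and mean embedding $\Phi h$. It is the best prediction of this form that ignores the own token. Order the vocabulary by decreasing $\bar h$, with a fixed rule for ties. Let $\mathrm{rk}^i_\alpha$ be the rank of $X_0^i$ in the order computed from $X_\alpha^{-i}$, and put

$$\overline{\rm rk}=\frac1L\sum_i\int_0^1\mathbb E[\mathrm{rk}^i_\alpha]\,d\alpha\ \le V.$$

**Theorem 2 (Width two suffices).** *Suppose the embeddings are in convex position and the head is optimal. For every $\eta\in(0,1)$, there is a sampler that, for every $q_0$, has $d_{\rm TV}(q_0,P)\le\eta$ and makes at most*

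$$3L\log(L/\eta)+L\,\overline{\rm rk}$$

*calls in expectation.*

To replace a token, the sampler goes down the order that top-$p$ would use for $\bar h$. It shows each candidate to the model and obtains its true mass from (5). A poor narrow prediction therefore costs additional calls and causes no bias.

### 4.2 Parallel verification

For $\varepsilon\in(0,1]$, let $\delta\in(0,1/16)$ solve

$$16\,\delta\log(eV/\delta)=\varepsilon.\tag{7}$$

Thus $1/\delta=O(\log(V/\varepsilon)/\varepsilon)$.

**Theorem 3 (A call bound independent of length).** *Suppose $\kappa\le\delta^4/16$ and $N\ge6\delta^{-10}$. With the optimal head, Algorithm 1 makes at most $N$ calls and satisfies, for every $L$ and $q_0$,*

$$\Gamma(q_0,P)\le e^{\varepsilon}\Big(1+\frac{2^{14}(1+V\kappa^2)}{\delta^{14}N}\Big).\tag{8}$$

*The same bound holds for any head with this output layer whose expected cross-entropy exceeds the optimum by at most $(\delta^4/(12V))^2$ at each position and noise level.*

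**Mechanism.** Each step releases a random set of positions. The first bound in (6) makes the large entries of the prediction reliable, so these are sampled directly. To sample the remaining mass, we show uniform candidates at all released positions and select among them using the second bound.

The difficulty is that the candidates at one position change the context of every other position, and we assume no smoothness of $q_0$. We bound the probability of the correct joint update by planting each correct token in one random probe. Under this planting, every probe is again an exact uniform corruption of the data. The errors caused by changing contexts then telescope across noise levels. For this to work, a position that samples directly must also show its stored prediction in one random probe.

### 4.3 What other samplers can recover

A *proposal-only sampler* uses a fixed decreasing grid and calls the model on its current state at each grid point. It updates coordinates independently by (2), with arbitrary history-dependent proposals, and may use any final readout. This class includes temperature scaling, adaptive top-$p$, and the reuse of stored predictions as proposals. It excludes additional corrector steps.

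**Theorem 4 (Lower bounds for every embedding).** *Fix any $\Phi\in\mathbb R^{d\times V}$ and any $L$, put $r=\lceil V/(d+1)\rceil$, and suppose the heads are optimal. Then*

$$\sup_{q_0}\Gamma(q_0,P)\ge\frac rT,\qquad\sup_{q_0}d_{\rm TV}(q_0,P)\ge1-\Big(\frac Tr\Big)^L$$

*in each of the following cases, even when the suprema are restricted to product laws.*

*(a) The sampler makes at most $N$ calls to the uniform head, and $T=N+1$.*

*(b) The sampler makes any number of calls to a masked head, an autoregressive head, or the LOO-invariant head $\bar h$, and $T=1$.*

*(c) The sampler is proposal-only, with any number of steps, and $T=3+2\log(1/\alpha_{\min})$. Here its calls have noise in $[\alpha_{\min},1-\alpha_{\min}]$, except possibly a first call at $\alpha=1$.*

The proof uses Tverberg's theorem to find $r$ token distributions with disjoint supports and equal mean embeddings. A sampler learns which one is present only by showing a token from its support.

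Combining (4), Theorem 3 and Theorem 4(a), and using $\log V\le1/\delta$, gives the main tradeoff.

**Corollary 5 (Width times calls).** *There is an absolute constant $C$ such that the following holds for Gaussian $\Phi$ with probability at least $0.99$. If $C\delta^{-9}\le d\le V$ and $N\ge6\delta^{-10}$, then for every $L$,*

$$\max\Big\{1,\frac{V}{(d+1)(N+1)}\Big\}\ \le\ \Gamma_N(\Phi)\ \le\ e^{\varepsilon}\Big(1+\frac{C}{\delta^{15}}\cdot\frac{V}{dN}\Big).$$

*Taking $\varepsilon=1$ shows that, in this range, $\Gamma_N(\Phi)$ equals $1+V/(dN)$ up to a factor polylogarithmic in $V$.*

When $V/d$ is much larger than $\log(1/\alpha_{\min})$, Corollary 5 and Theorem 4(c) separate input context from every proposal-only rule at the level of terminal laws.

**Learned embeddings.** Theorem 4 fixes $\Phi$ before $q_0$. At finite precision, the obstruction for masked and autoregressive models also holds when $\Phi$ is learned.

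**Proposition 6 (Finite descriptions).** *Let $B\ge1$ be an integer. Suppose $P$ is determined by a string of $2LB$ bits that is an arbitrary function of $q_0$. Then some product law, not necessarily of full support, has $\Gamma(q_0,P)\ge V/(4B)$.*

For a product law, the optimal masked or autoregressive prediction does not depend on the context. The proposition applies when that prediction is represented by one $B$-bit hidden vector per position and the learned output layer takes at most $LB$ bits.

## 5 Related Work

**The softmax bottleneck.** Yang et al. (2018) identify the rank restriction and replace the output layer by a mixture. Ganea et al. (2019) analyze it through maximum entropy and introduce learned nonlinearities. The moment condition (3) is classical. Finlayson et al. (2024) use it to design a truncation rule, which is the closest decoding method to ours. Theorem 4(b) limits what any such method can recover from an autoregressive model.

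**Scoring a shown token.** Electric (Clark et al., 2020) avoids a vocabulary softmax by scoring the input token. Varma et al. (2025) and Liu et al. (2025) train classifiers that recognize noisy tokens and use them in diffusion samplers. Verifying a shown token is therefore an existing idea. Those works train a dedicated output for it, whereas Theorem 1 finds the verifier in an ordinary head.

**Uniform diffusion.** Gourevitch et al. (2026) develop the LOO parameterization and treat own-token sensitivity as a diagnostic of suboptimality. Hayakawa (2026) derives such sensitivity from distillation and studies the separation of input and state that we use. Chen & Ying (2024), Dmitriev et al. (2026) and Chen & Wang (2026) bound sampling error in terms of score error, which includes any error caused by the output layer. Our guarantees allow that error to be large.

**Proof techniques.** Theorem 2 simulates the discrete flow of Campbell et al. (2024). The entropy telescoping in Theorem 3 follows the approach of Dmitriev et al. (2026) and Chen & Wang (2026). Planting a sample among candidates is standard for importance resampling (Cremer et al., 2017; Lawson et al., 2019). Here we apply it at many interacting positions while preserving the law of every model input.

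## 6 Discussion and Conclusion

At the cross-entropy optimum, a narrow uniform denoiser with embeddings in convex position retains the entire data law. Masked and autoregressive models with the same output layer need not. For Gaussian embeddings in the range of Corollary 5, the product of width and calls governs how much of the law can be recovered.

These results have several limits. They do not cover Duo's plug-in objective or distilled heads, and they do not explain the responses measured on checkpoints by Hayakawa (2026). Theorem 2 uses exact outputs. Theorem 3 tolerates a training error that is independent of $L$ but polynomially small in $V$. Its logarithmic powers are not optimized, and its conditions are far from practical model sizes. The lower bounds are worst-case statements and do not measure the bottleneck in natural language.

It remains open whether a call bound independent of $L$ holds at constant width, and whether the plug-in objective admits a similar identity.

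## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been independently verified, and no experiments were run.

## A The Parallel Sampler

With $\delta$ from (7), set

$$n=\lceil2\delta^{-7}\rceil,\qquad M=\lfloor N/n\rfloor-1,\qquad\tau=\max\{1/V,\ 2^{11}\kappa^2\delta^{-6}\}.$$

Use $n$ equal steps from noise $1-\delta$ to noise $\delta$. Since $n\le3\delta^{-7}$ and $N\ge6\delta^{-10}$,

$$M\ge N\delta^7/6\ge\delta^{-3},\qquad\beta\le1/(n\delta)\le\delta/2\ \text{ at every step}.\tag{9}$$

**Algorithm 1 (Parallel verification).** Start from a uniform sequence $x$. At each step from $\alpha_t$ to $\alpha_s$, do the following, using independent randomness at different positions.

1. **Release.** Call the model at $(x,\alpha_t)$ and obtain the LOO estimates $\hat h^i$. Put $i$ in the released set $F$ with probability
$$\hat\chi_i=\frac{\beta}{V\rho_t\hat h^i(x^i)+\alpha_t}\le\frac12.$$

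2. **Store or search.** For $i\in F$, put
$$f^i(a)=\big(\rho_s\hat h^i(a)+\alpha_s/V-\tau\big)_+,\qquad Z^i=1-\|f^i\|_1.$$
Draw uniform candidates $c^i_1,\dots,c^i_M$. With probability $f^i(a)$, store the token $a$: choose a uniform slot $m_i\in[M]$ and set $c^i_{m_i}=a$. With the remaining probability $Z^i$, mark $i$ as searching.

3. **Verify.** Define $\alpha'$ by $1-\alpha'=\rho_s(1-\beta+\beta/M)$. For each $m\in[M]$, let $u_m$ be $x$ with $c^i_m$ inserted at every $i\in F$. Call the model at $(u_m,\alpha')$, obtain estimates $\hat h^i_m$, and put
$$w^i_m=\min\{\rho_s\hat h^i_m(c^i_m)+\alpha_s/V,\ \tau\}.$$

4. **Update.** Each searching position chooses its slot $m_i$ with probability proportional to $w^i_m$. Each $i\in F$ then sets $x^i=c^i_{m_i}$.

After the last step, redraw each coordinate uniformly with probability $\delta$ and return the result. The number of calls is $n(M+1)\le N$.

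## B The Own-Token Response

*Proof of Theorem 1(a).* Equations (1) and (3) give

$$m_z-\mu=\theta_z(\phi_z-\mu),\qquad\phi_z-m_z=(1-\theta_z)(\phi_z-\mu).$$

Since $h$ is positive, $\mu$ is not a vertex of the convex hull. Also $\theta_z<1$. Hence $m_z\ne\phi_z$, and the line through these two points contains $\mu$.

Three distinct vertices are not collinear, so their three lines do not all coincide. Their intersection is therefore $\{\mu\}$. Dividing the norms of the displayed vectors gives $\theta_z/(1-\theta_z)=V\rho h(z)/\alpha$, which is (5). □

*Proof of Theorem 1(b).* Put $v=\hat p_z-p_z$ and $w=1-p_z(z)$. By (3), $\|v\|_2\le\kappa\|v\|_1$. The two laws have masses $w$ and $w-v(z)$ away from $z$, so

$$\|v\|_1\le2w+2|v(z)|\le2w+2\kappa\|v\|_1.$$

It follows that $\|v\|_1\le4w$ and $\|v\|_2\le4\kappa w$.

Let $R=1+V\rho/\alpha$. Divide the $z$-th entries of $p_z$ and $\hat p_z$ by $R$, and call the resulting vectors $k$ and $\hat k$. Their sums $D$ and $\hat D$ satisfy $h=k/D$ and $\hat h_z=\hat k/\hat D$. Moreover, $D\ge w$ and

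$$|\hat D-D|=(1-1/R)|v(z)|\le4\kappa D\le D/2.\tag{10}$$

Now write

$$\hat h_z-h=\frac{\hat k-k}{\hat D}+h\,\frac{D-\hat D}{\hat D}.$$

The first term has Euclidean norm at most $8\kappa$, and its $z$-th entry has absolute value at most $8\kappa/R\le8\kappa\alpha/(V\rho)$. The second term is $h$ times a scalar of absolute value at most $8\kappa$. Both bounds in (6) follow. □

## C Sampling Analysis

### C.1 The sequential sampler

*Proof of Theorem 2.* Start from a uniform sequence and decrease $\alpha$ from $1$ to $\eta/L$. Give each position an independent Poisson clock of intensity $1/\alpha$ per unit decrease in $\alpha$. When the clock at $i$ rings, replace $x^i$ by a draw from the exact posterior $p^i_\alpha(\cdot\mid x)$ in (1).

The channel $k_\alpha(\cdot\mid a)=\rho\mathbf 1_a+\alpha\nu$ satisfies $-\partial_\alpha k_\alpha=(\mathbf 1_a-k_\alpha)/\alpha$. The product rule gives

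$$-\partial_\alpha q_\alpha(x)=\frac1\alpha\sum_i\Big[\sum_zq_\alpha(x^{-i},z)\,p^i_\alpha(x^i\mid x^{-i},z)-q_\alpha(x)\Big].$$

This is the forward equation of the process just defined. Its state therefore has law $q_\alpha$ at every level, and $d_{\rm TV}(q_{\eta/L},q_0)\le\eta$.

To implement a ring, show $z=x^i$ and two other tokens at position $i$, leaving the context fixed. By Theorem 1(a), these three calls determine $\mu$, $h(z)$ and $p_z(z)$. The vector $\mu$ determines $\bar h$ and its order.

Keep $z$ with probability $p_z(z)$. Otherwise, draw $U$ uniformly from $(0,1-h(z))$ and show the tokens other than $z$ in rank order, computing each mass from (5). Return the first token at which the cumulative mass reaches $U$. This is an exact draw from $p_z$, and the scan uses at most as many calls as the rank of the returned token.

At a ring at level $\alpha$, the state and the returned token have the joint law of $(X_\alpha,X_0^i)$. Conditional on $(X_\alpha^{-i},X_0^i)$, the event $X_\alpha^i\ne X_0^i$ has probability at most $\alpha$. The expected scan length is thus at most $\alpha\,\mathbb E[\mathrm{rk}^i_\alpha]$. Integrating $3+\alpha\,\mathbb E[\mathrm{rk}^i_\alpha]$ against $d\alpha/\alpha$ and summing over $i$ proves the call bound. □

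### C.2 The parallel sampler

*Proof of Theorem 3.* Put $\ell=\log(eV/\delta)$ and $\xi=\delta^3$. By (7), $1\le\ell\le1/(16\delta)$.

**Step 1: Accuracy of the head.** For every position and every $\alpha\in[\delta,1-\delta]$, we claim

$$\mathbb E\sum_a|\hat h_a(a)-h(a)|\le\xi,\qquad\mathbb E\,\frac1V\sum_z\max_{|A|\le2/\tau}\sum_{a\in A}|\hat h_z(a)-h(a)|\le\xi,\tag{11}$$

where the context is $X_\alpha^{-i}$. For the optimal head, (6) bounds the first expression by $8\kappa/\rho\le\xi/2$. With Cauchy–Schwarz, it bounds the second by $16\kappa\sqrt{2/\tau}\le\xi/2$.

Now let $\tilde p$ be a head with excess cross-entropy $\zeta\le(\delta^4/(12V))^2$, and let $\tilde h$ be its LOO estimate. The function $\log(\hat p_z(a)/\tilde p_z(a))$ is affine in $\phi_a$. Hence (3) gives $\zeta=\mathbb E\,D_{\rm KL}(\hat p_z\|\tilde p_z)$, where $z$ has conditional law $Q=\rho h+\alpha\nu$.

In the notation of Appendix B, $D=\alpha/(VQ(z))$. Normalization and (10) give

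$$\|\tilde h_z-\hat h_z\|_1\le\frac{2\|\tilde p_z-\hat p_z\|_1}{\hat D}\le\frac{4VQ(z)}{\delta}\|\tilde p_z-\hat p_z\|_1.$$

By Pinsker's inequality, $\mathbb E\sum_z\|\tilde h_z-\hat h_z\|_1\le4V\sqrt{2\zeta}/\delta\le\xi/2$. So (11) also holds for $\tilde h$. The rest of the proof uses only (11).

**Step 2: Reduction to one step.** Let $X_s$ and $X_t$ be the forward sequences at adjacent levels $\alpha_s<\alpha_t$. Couple them by choosing a set $F$ that contains each position independently with probability $\beta$, and redrawing those positions uniformly.

Let $K(F,y\mid x)$ be the probability that the algorithm releases $F$ and moves from $x$ to $y$. Define

$$\Lambda=\mathbb E[-\log K(F,X_s\mid X_t)]-H(F,X_s\mid X_t).$$

By data processing and the chain rule, $D_{\rm KL}(q_0\|P)$ is at most the sum of these terms and two endpoint terms.

The initial term is $D_{\rm KL}(q_{1-\delta}\|\nu^{\otimes L})\le L\delta\log V$, by convexity. The final term is at most $\mathbb E[-\log k_\delta^{\otimes L}(X_0\mid X_\delta)]$. The channel is symmetric, so this is $L$ times its entropy, which is at most $L\delta\ell$. Therefore

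$$D_{\rm KL}(q_0\|P)\le2L\delta\ell+\sum_{\rm steps}\Lambda.\tag{12}$$

**Step 3: Planting.** Given $x$ and $F$, the probability that the algorithm produces specified candidates and slots is

$$\prod_{i\in F}\frac{G_i}{MV^{M-1}},\qquad G_i=f^i(c^i_{m_i})+\frac{Z^i}{W^i}\,w^i_{m_i},\qquad W^i=\frac VM\sum_mw^i_m.$$

The two summands of $G_i$ correspond to storing and searching. The product form holds because the weights depend on the candidates and not on which branches produced them.

Exactly $(MV^{M-1})^{|F|}$ configurations lead to a given $y$ that agrees with $x$ outside $F$. The probability of $y$ is therefore the mean of $\prod_iG_i$ under the *planted law*: the slots are independent and uniform, $c^i_{m_i}=y^i$, and all other candidates are independent and uniform. By Jensen's inequality, its negative logarithm is at most $\sum_{i\in F}\mathbb E[-\log G_i]$. From now on, expectations use this law with $y=X_s$ and $x=X_t$.

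Since conditioning reduces entropy and the forward noise is independent across positions,

$$H(F,X_s\mid X_t)\ge\sum_i\Big[H(\mathbf 1\{i\in F\}\mid X_t^i,X_s^{-i})+\beta H(X_s^i\mid X_s^{-i})\Big].$$

Fix $i$, and let $h^\circ$ be the law of $X_0^i$ given $X_s^{-i}$. Put

$$P^\circ=\rho_sh^\circ+\alpha_s\nu,\qquad Q^\circ=\rho_th^\circ+\alpha_t\nu.$$

These are the laws of $X_s^i$ and $X_t^i$ given $X_s^{-i}$. The probability of $i\in F$ given $(X_t,X_s^{-i})$ is $\chi^\circ=\beta/(VQ^\circ(X_t^i))$. Writing $\mathrm{kl}$ for the binary divergence, we obtain

$$\Lambda\le\sum_i\Big(\mathbb E\,\mathrm{kl}(\chi^\circ\|\hat\chi_i)+\beta\,\mathbb E\Big[\log\frac{P^\circ(X_s^i)}{G_i}\ \Big|\ i\in F\Big]\Big).\tag{13}$$

**Step 4: The law of the probes.** Under the planted law, $u_m^{-i}$ is obtained from $X_s^{-i}$ by redrawing each coordinate independently with probability $\beta(1-1/M)$. This randomness is independent of all variables at position $i$. Thus $u_m^{-i}$ is an exact corruption of the data at the queried level $\alpha'\in[\alpha_s,\alpha_t]$.

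Let $H_i(\alpha)=H(X_0^i\mid X_\alpha^{-i})$. This function is nondecreasing and takes values in $[0,\log V]$. If $h$ is the exact LOO law for the context $X_t^{-i}$ or $u_m^{-i}$, at its respective level, then

$$\mathbb E\,D_{\rm KL}(h^\circ\|h)\le H_i(\alpha_t)-H_i(\alpha_s).$$

Pinsker's inequality gives

$$\mathbb E\|h^\circ-h\|_1\le\Delta,\qquad\Delta:=\sqrt{2\big(H_i(\alpha_t)-H_i(\alpha_s)\big)}.\tag{14}$$

**Step 5: The release term.** Put $\hat Q(z)=\rho_t\hat h_z(z)+\alpha_t/V$, using the context $X_t^{-i}$. Since $\hat\chi_i\le1/2$,

$$\mathrm{kl}(\chi^\circ\|\hat\chi_i)\le\chi^\circ\log(\chi^\circ/\hat\chi_i)+2|\chi^\circ-\hat\chi_i|.$$

Both $Q^\circ$ and $\hat Q$ are at least $\delta/V$. When $X_t^i=z$, it follows that

$$Q^\circ(z)\,\mathrm{kl}(\chi^\circ\|\hat\chi_i)\le\frac\beta V|\hat Q(z)-Q^\circ(z)|\Big(\frac1{Q^\circ(z)}+\frac2{\hat Q(z)}\Big)\le\frac{3\beta}\delta|\hat Q(z)-Q^\circ(z)|.$$

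Summing over $z$ and applying (11) and (14) yields

$$\mathbb E\,\mathrm{kl}(\chi^\circ\|\hat\chi_i)\le3\beta(\Delta+\xi)/\delta.\tag{15}$$

**Step 6: The replacement term.** Condition on $i\in F$, drop the superscript $i$ from $f,Z,W,w$ and $c$, and write $y=X_s^i$. For the context $u_m^{-i}$, define

$$g_m(a)=\min\{\rho_s\hat h_a(a)+\alpha_s/V,\ \tau\}.$$

This function depends only on that context, and $w_m=g_m(c_m)$. Put $g=g_{m_i}$, and split $P^\circ=f^\circ+g^\circ$, where $f^\circ=(P^\circ-\tau)_+$ and $g^\circ=\min\{P^\circ,\tau\}$.

Both clipping maps are 1-Lipschitz. Two probability vectors have at most $2/\tau$ entries above $\tau$ in total. Also, given $i\in F$, the token $X_t^i$ is uniform and independent of its context. Hence (11) and (14) imply

$$\mathbb E\|f-f^\circ\|_1\le\Delta+\xi,\qquad\mathbb E\|g_m-g^\circ\|_1\le\Delta+\xi.\tag{16}$$

The second bound also holds for $g$, because $m_i$ is independent of the contexts.

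Let $\lambda=g(y)/(f(y)+g(y))\in(0,1]$. Concavity of the logarithm gives

$$\log\frac{P^\circ(y)}{G_i}\le\log\frac{P^\circ(y)}{f(y)+g(y)}+\lambda\log\frac WZ.\tag{17}$$

*The first term of (17).* Given $X_s^{-i}$, the token $y$ has law $P^\circ$ and is independent of the functions $f$ and $g$. We have $g\ge\delta/V$. Whenever $1\ge a\ge a'\ge\delta/V$,

$$a\log(a/a')\le(a-a')\big(1+\log(a/a')\big)\le\ell(a-a').$$

The first term therefore has expectation at most $\ell\,\mathbb E\|P^\circ-f-g\|_1\le2\ell(\Delta+\xi)$.

*The second term of (17).* Condition on everything except the unplanted candidates at position $i$. These are uniform and do not affect $\lambda$, $Z$ or any $g_m$. With $Z_m=\|g_m\|_1$, the conditional mean of $W$ is

$$\frac{Vg(y)}M+\frac1M\sum_{m\ne m_i}Z_m\ \le\ Z+\frac{Vg(y)}M+\frac1M\sum_m|Z_m-Z|.$$

Since $\tau\ge1/V$, we have $Z=\sum_a\min\{\rho_s\hat h^i(a)+\alpha_s/V,\tau\}\ge\delta$. Jensen's inequality bounds the conditional mean of the second term by

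$$\log\Big(1+\frac{Vg(y)}{M\delta}\Big)+\frac1{M\delta}\sum_m|Z_m-Z|.\tag{18}$$

By (16) and $\|f^\circ\|_1+\|g^\circ\|_1=1$, we have $\mathbb E|Z_m-Z|\le2(\Delta+\xi)$.

With probability $\alpha_s$, the token $y$ was redrawn by the forward process and is uniform, independently of $g$. On this event, $Vg(y)$ has mean $\mathbb E\|g\|_1\le1+\xi\le2$, by (11). On the complementary event, use $g(y)\le\tau$. Put

$$\Theta=\log\Big(1+\frac{V\tau}{M\delta}\Big).$$

The logarithm in (18) then has expectation at most $\rho_s\Theta+2/(M\delta)$.

**Step 7: Summation.** Combining (13), (15), (17) and (18), and using $2\ell\le1/\delta$, each position contributes at most

$$\beta\rho_s\Theta+\frac{2\beta}{M\delta}+\frac{6\beta}{\delta}(\Delta+\xi)$$

to $\Lambda$. Summing over steps gives $\sum\beta\rho_s=\sum(\rho_s-\rho_t)\le1$ and, by (9), $\sum\beta\le1/\delta$.

For each position, $\sum\Delta^2\le2\log V$ by telescoping. Cauchy–Schwarz and $\log V\le1/\delta$ give

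$$\sum\beta\Delta\le\frac1\delta\sqrt{\frac{2\log V}{n}}\le\delta^2.$$

Substituting in (12), with $M\ge\delta^{-3}$ and $\xi=\delta^3$, we obtain

$$D_{\rm KL}(q_0\|P)/L\le\Theta+2\delta\ell+14\delta\le\Theta+\varepsilon.$$

Finally, (9) and the definition of $\tau$ give $V\tau/(M\delta)\le2^{14}(1+V\kappa^2)/(\delta^{14}N)$. This proves (8). □

## D Lower Bounds

We use Tverberg's theorem (Tverberg, 1966): any list of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $r$ parts whose convex hulls have a common point.

*Proof of Theorem 4.* Apply the theorem to the embeddings, with $r=\lceil V/(d+1)\rceil$. We obtain a partition $A_1,\dots,A_r$ of the vocabulary and laws $\pi_k$ supported in $A_k$ with equal mean embeddings. For $\gamma\in(0,1)$ and $J\in[r]^L$, put

$$h_k=(1-\gamma)\pi_k+\gamma\nu,\qquad q_J=\bigotimes_ih_{J_i},\qquad S_J=\prod_iA_{J_i}.$$

Each $q_J$ has full support, the sets $S_J$ are disjoint, and $\mu=\Phi h_k$ does not depend on $k$. Let $P_J$ be the sampler's output law under $q_J$. We claim that in each case

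$$\sum_JP_J(S_J)\le T^L.\tag{19}$$

*Case (a).* Under $q_J$, the LOO law at $i$ is $h_{J_i}$ in every context. By (1), the output at $i$ depends on $J$ only through $h_{J_i}(z)$. This equals $\gamma/V$ unless the shown token $z$ lies in $A_{J_i}$, an event we call a *hit*.

Fix the sampler's randomness. For each position, record the call at which its first hit occurs, or record that none occurs. This record determines the entire run, by induction over calls. Before a position's first hit, its answers do not depend on $J$. At the first hit, the shown token identifies $J_i$ and hence all answers at that position.

As $J$ varies, there are thus at most $(N+1)^L$ outputs. Each belongs to exactly one $S_J$. Averaging over the randomness gives (19).

*Case (b).* Every answer is either a copied token or a function of $\mu$ and the input. So $P_J$ does not depend on $J$, and (19) holds with $T=1$.

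*Case (c).* For every proposal, (2) gives

$$\mathsf K[\pi](z\mid z)\ge\sigma:=\frac{\rho_t\alpha_s}{\rho_s\alpha_t}.$$

We can therefore draw, in advance and independently for each step and position, a flag of probability $1-\sigma$, and let the token change only when its flag is set. Let $n_i$ count the flags at position $i$ before the last call.

A first hit can occur only at the first call or immediately after a flagged step. For fixed randomness, the argument in case (a) gives at most $\prod_i(n_i+2)$ outputs.

The inequality $1-\sigma\le\log(\alpha_t/\rho_t)-\log(\alpha_s/\rho_s)$ telescopes over the grid. Allowing one more flag for a step from $\alpha=1$ gives $\mathbb E n_i\le1+2\log(1/\alpha_{\min})$. Independence of the $n_i$ proves (19).

*Conclusion.* Both bounds are trivial if $T\ge r$, so assume $T<r$. By (19), some $J$ has $P_J(S_J)\le(T/r)^L$. Meanwhile, $w=q_J(S_J)\ge(1-\gamma)^L$. Thus $d_{\rm TV}(q_J,P_J)\ge w-(T/r)^L$, and data processing gives

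$$D_{\rm KL}(q_J\|P_J)\ge wL\log(r/T)+w\log w+(1-w)\log(1-w).$$

Letting $\gamma\to0$ proves both bounds. □

*Proof of Proposition 6.* At each position, draw a list of $B$ independent uniform tokens, and let $q_0$ be the product of their empirical laws. Then $H(q_0)\le L\log B$. Let $\Sigma$ be the string that determines $P$.

Shift each list cyclically by an independent uniform amount, and let $X^{(k)}$ consist of the $k$-th entries. The sequences $X^{(1)},\dots,X^{(B)}$ are independent and uniform. Conditional on the original lists, each has law $q_0$. Independence gives

$$\sum_kI(X^{(k)};\Sigma)\le H(\Sigma)\le2LB\log2,$$

so $H(X^{(k)}\mid\Sigma)\ge L\log(V/4)$ for some $k$. Cross-entropy is at least conditional entropy, and hence

$$\mathbb E\,D_{\rm KL}(q_0\|P)\ge H(X^{(k)}\mid\Sigma)-L\log B\ge L\log\frac V{4B}.$$

Some realization of $q_0$ satisfies the same bound. □
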